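# A Nearly Quadratic Lower Bound for Ideal Formulations of Island Energization on Sparse Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—The island energization (IE) constraint requires an energized generator in every energized island of a power system. Patsakis, Rajan, Aravena and Oren compare a weak formulation of linear size with a stronger multi-commodity flow formulation of quadratic size. When every bus is energized, a classical directed variant of the latter is ideal, i.e. its linear relaxation projects onto the convex hull of the feasible states. We prove that its size is essentially optimal. For every $\varepsilon>0$, on every sufficiently large bounded-degree expander with $n$ buses and at least one generator, every ideal linear formulation of the fully energized states has at least $n^{2-\varepsilon}$ inequalities. Auxiliary variables and equations are unrestricted. The bound is proved for the spanning tree polytope, where the best exponent known to us for bounded-degree graphs was $3/2$.

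**Index Terms**—Island Energization, Mixed Integer Programming, Multi-Commodity Flow, Extended Formulations, Spanning Tree Polytope

## I. INTRODUCTION

Mixed integer programs that switch the lines of a power system must keep every energized bus connected to an energized generator. Three formulations of this IE constraint are studied in [1]. The single-commodity flow formulation $F_1$ has linear size. The multi-commodity flow formulation $F_2$ is strictly stronger, but it has order $n^2$ constraints on a sparse network with $n$ buses, and it proved impractical in the experiments of [1]. The cut-set formulation $F_3$ is as strong as $F_2$ and has exponential size.

We ask how far size and strength can be improved together when all buses stay energized, as they do in controlled islanding. In this case the best possible strength is available at the size of $F_2$, through the formulations of Wong [2] and Martin [3] for spanning trees. The question is whether it is available at a much smaller size.

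For some networks it is. The spanning tree polytope has a formulation of linear size on planar graphs [4], and of size $O(n^{3/2})$ on every proper minor-closed class [5]. Lower bounds have concentrated on the complete graph $K_n$. Khoshkhah and Theis [6] showed the limits of rectangle covering arguments there, and Pokutta [7] proved a cubic bound for symmetric formulations. The closest result to ours is due to Pelleriti and Pokutta [8], who proved that every formulation for $K_n$ has $\Omega(n^3/\log^7 n)$ inequalities. By taking minors, this gives $n^{3/2-o(1)}$ for bounded-degree expanders. Complete minors cannot give more, since a graph with $O(n)$ edges has none of order above $O(\sqrt n)$.

The contributions of this work are the following:

1) We prove that the spanning tree polytope of every bounded-degree expander requires $n^{2-o(1)}$ inequalities. The exponent 2 is optimal.
2) We deduce the same bound for ideal formulations of the IE constraint with all buses energized, whether or not islands may contain cycles.

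The bound is asymptotic and concerns exact descriptions of the convex hull. It does not apply to planar networks or to weaker relaxations such as that of $F_3$.

The proof starts from the factorization method of Yannakakis [9]. Its use of entropy to show that a factor depends on few variables follows Chan, Lee, Raghavendra and Steurer [10]. Lemma 1 adapts the sunflower closure of Razborov [11] and the junta and spread approximations of intersecting families [12], [13]. The last step uses the classical fact that the OR function has full degree.

Section II outlines the argument, section III fixes notation, and section IV states the upper and lower bounds. Section V proves the lower bound, with one lemma deferred to the Appendix. Section VI concludes.

## II. MOTIVATION

The relaxation of $F_3$ is not ideal. On a triangle with one energized generator and all buses energized, it allows the value $1/2$ on each line, although every feasible state has at least two energized lines. An ideal formulation must also certify that a spanning tree splits each nonempty bus set $S$ into at least one component.

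The formulation of [3] does this by selecting a reference bus $k\in S$ and charging every component that does not contain $k$. It spends one inequality on each pair of a reference bus and a line. A smaller formulation could try to save in two ways.

First, it could use a few reference buses for the whole network. We remove these buses from $S$ one after another, and show that an inequality can be reused for only a few of them.

Second, it could use different reference buses near different lines. We show that it would then have to represent an OR of many independent choices, while each of its inequalities responds to only a few of them.

## III. NOTATION

A network has buses $N$, lines $E$ and generators $G$. The binary variables $u_i$, $u_{ij}$ and $u_g$ indicate energization. Let $P$ be the convex hull of the vectors $(u_{ij},u_g)$ of the states that satisfy the IE constraint and have $u_i=1$ for all $i\in N$.

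An *extended formulation* of a polytope is a system of linear inequalities and equations whose solution set projects onto it. Its *size* is its number of inequalities.

A graph is a *$\gamma$-expander* if at least $\gamma|U|$ edges leave every set $U$ of at most half of its vertices. For a spanning tree $T$ and a nonempty set $S\subseteq N$, let $\kappa(S,T)$ be the number of components of the subgraph of $T$ induced by $S$.

A random set $\Sigma$ is *$\lambda$-spread* if $\Pr[J\subseteq\Sigma]\le\lambda^{-|J|}$ for every set $J$. We write $[D]=\{1,\dots,D\}$. Logarithms are natural.

## IV. FORMULATIONS

### A. Directed Multi-Commodity Flow Formulation

Add a dummy node, and represent each generator by an edge from the dummy node to its bus. The vertices of $P$ are then the connected spanning subgraphs of the augmented graph.

**Proposition 1** (known; see [2], [3]). *$P$ has an extended formulation of size $O(|N|(|E|+|G|))$.*

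*Proof.* Impose $0\le u\le 1$. Give the two directions of each edge nonnegative capacities whose sum is at most the value of $u$ on that edge. Require total capacity 1 into each bus and 0 into the dummy node. For each bus, require a unit flow from the dummy node to that bus within these capacities.

Every feasible state satisfies these constraints. Conversely, by Edmonds' theorem [14] the capacities are a convex combination of spanning arborescences. So $u$ dominates a convex combination of spanning trees. Adding missing edges to these trees with suitable probabilities gives $u\in P$. $\square$

### B. Arbitrary Ideal Formulations

**Theorem 1.** *For all $\varepsilon,\gamma>0$ and $\Delta$ there is an $n_0$ with the following property. Let $(N,E)$ be a $\gamma$-expander with maximum degree at most $\Delta$ and $n\ge n_0$ buses. Then every extended formulation of its spanning tree polytope has size at least $n^{2-\varepsilon}$. The same holds for $P$, for any nonempty set of generators.*

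For $|G|=O(n)$, Proposition 1 gives size $O(n^2)$ on these networks. Almost all cubic graphs are $\gamma$-expanders for an absolute constant $\gamma>0$ [15], so the theorem applies to them.

## V. THEORETICAL RESULTS

### A. The Network

Fix an integer $h\ge6$ and put $q=2h+4$. Let $D$ be a large integer and $\ell=D^h$. Implied constants depend only on $h$.

The *clusters* are the elements of $C=[D]^h$, with coordinates indexed modulo $h$. Two clusters are adjacent if they differ in exactly one coordinate.

The *skeleton* is a tree with a center and $D$ arms. Arm $j\in\mathbb Z_D$ is a path of nodes $(j,1),\dots,(j,2qh)$. Its *tip* is $(j,1)$, and its last node is adjacent to the center. The edge from $(j,p)$ toward the center has *type* $p \bmod h$. For $i\in[q]$, *segment $i$* of the arm consists of the nodes with $(2i-1)h<p\le 2ih$.

A *role* is either a skeleton node or one of $D$ *hubs*, indexed by $\mathbb Z_D$. Each cluster contains, for each role, a *group* of $D$ *sites*. Each site consists of two buses. Two buses are joined by a line if their clusters are equal or adjacent.

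Call this network $H$. It has $O(D^{h+2})$ buses and $O(D^{h+5})$ lines. We use $B=D^{h+3}$ as a bound on the number of buses.

**Proposition 2.** *For fixed $h$ and all large $D$, every extended formulation of the spanning tree polytope of $H$ has size at least $D^{2h-10}$.*

Suppose that a smaller formulation exists. For nonempty $S$, the inequality $\sum_{(ij)\subseteq S}u_{ij}\le|S|-1$ is valid, and its slack at a tree $T$ is $\kappa(S,T)-1$. By Farkas' lemma, this slack is a nonnegative combination of the slacks of the formulation and a constant. Fixing a lift of each tree, we obtain

$$\kappa(S,T)-1=\sum_{t=1}^{s}a_t(S)\,b_t(T),\qquad s\le \ell^2D^{-10},\tag{1}$$

with $a_t,b_t\ge0$. We call the indices $t$ *factors*. Discard those with $b_t\equiv0$ and scale the others so that $\max_T b_t(T)=1$. Then $a_t\le B$. Subsections B–E derive a contradiction from (1).

### B. Kernels

For $X\subsetneq C$, let $\mu_X$ be the following distribution on bus sets. The set contains no bus from the clusters of $X$. At every other site it contains one of the two buses, chosen uniformly and independently.

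Consider a chain $\emptyset=X_0\subset\dots\subset X_m\subsetneq C$. A bus set $\Sigma$ *blocks* a factor $t$ if $a_t(S)=0$ for every $S$ that is disjoint from $\Sigma$ and lies in the support of one of $\mu_{X_0},\dots,\mu_{X_m}$.

**Lemma 1.** *To every such chain and every factor $t$ one can assign a set of clusters $R_t^m$, its* kernel*, so that the following hold.*

*(a) The kernels of the initial parts of the chain satisfy $|R_t^0\cup\dots\cup R_t^m|\le r$, where $r=(\log D)^{O(1)}$ does not depend on the chain.*

*(b) Let $S$ have law $\mu_{X_m}$. Let $\Sigma$ be a $\sqrt D$-spread bus set with at most one bus per site, arbitrarily correlated with $S$. Then, except with probability $2D^{-2h}$, the following is true: if $a_t(S)>0$ and $\Sigma$ blocks $t$, then $S\cap\Sigma$ contains a bus in a cluster of $R_t^m$.*

The proof is in the Appendix. Part (a) allows us to remove the clusters that lie in many kernels.

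**Lemma 2.** *There are a chain with last member $X$ and final kernels $R_t$, and a rooted spanning tree of the cluster graph, such that:*

*(a) $|X|\le\ell D^{-5}$;*

*(b) each cluster outside $X$ lies in $R_t$ for fewer than $\ell D^{-4}$ factors $t$;*

*(c) each member of the chain is closed under taking descendants, and each cluster outside $X$ has depth $O(\log D)$.*

*Proof.* Given $X_m$, stop if no cluster outside $X_m$ lies in $R_t^m$ for at least $\ell D^{-4}$ factors. Otherwise delete one such cluster. Then apply the standard pruning of expanders. While some nonempty set $U$ of at most half of the remaining clusters has fewer than $D|U|/4$ edges to the other remaining clusters, delete $U$. Let $X_{m+1}$ consist of all clusters deleted so far.

Each stage accounts for at least $\ell D^{-4}$ new pairs $(t,c)$ with $c$ in some kernel of $t$. By Lemma 1(a), the number of stages never exceeds $M=srD^4/\ell\le r\ell D^{-6}$.

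Let $X'$ be the deleted set at any moment. At most $hDM+D|X'|/4$ edges leave it. The cluster graph has Laplacian spectral gap $D$, so at least $D|X'|(1-|X'|/\ell)$ edges leave it. Hence $|X'|\le 5\ell/8$ implies $|X'|\le 8hM$. A single deletion cannot take $|X'|$ from $8hM$ to above $5\ell/8$. So $|X'|\le8hM$ throughout, which gives (a). The stopping rule gives (b).

Each $C\setminus X_m$ induces a $D/4$-expander of degree at most $hD$. It is therefore connected and has diameter $O(\log D)$. Take a breadth-first tree of $C\setminus X$, and extend it successively to spanning trees of the larger sets $C\setminus X_m$. This gives (c). $\square$

The chain, the kernels and the cluster tree are fixed from now on.

### C. A Random Spanning Tree

Make the following random choices.

1) Place each skeleton node $\nu$ in a cluster $\pi(\nu)$. The center is placed uniformly. Along each skeleton edge, the coordinate given by its type is resampled uniformly and the others are kept.
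2) For each hub and each cluster, choose a uniform *anchor site* in the corresponding group. For each node $\nu$, choose a uniform anchor site in its group in cluster $\pi(\nu)$.
3) For each site $w$, choose a uniform label $\sigma_w\in\mathbb Z_D$.
4) For each site $w$, name its two buses $w^+$ and $w^-$ in uniformly random order.

Apart from the stated dependence on $\pi$, the choices are independent. Let $\omega$ denote the choices in steps 1–3.

The resampling in step 1 is reversible, so $\pi$ may be generated starting from any node. Each $\pi(\nu)$ is uniform. Any $h$ consecutive edges of an arm resample all coordinates, so they make the placements on their two sides independent.

At an anchor site, $w^+$ is called the *anchor*. Every other bus is a *leaf* and has a *side* in $\mathbb Z_D$.

- At a site that is not an anchor site, $w^+$ has side $\sigma_w$ and $w^-$ has side $\sigma_w+1$.
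- At an anchor site of hub $j$ or of a node of arm $j$, the leaf $w^-$ has side $j+1$.
- At the anchor site of the center, $w^-$ has side $0$.

The spanning tree $T$ is built as follows. The anchors of each hub are joined along the cluster tree. The anchors of the nodes are joined along the skeleton. The anchor of the tip of arm $j$ is joined to the anchor of hub $j$ in the same cluster. Each leaf of side $j$ is joined to the anchor of hub $j$ in its own cluster.

We say that a factor $t$ is *located* at $\nu$ if $\pi(\nu)\in R_t$. For $j\in\mathbb Z_D$ and $i\in[q]$ define:

- $I_{j,i}$, the factors located at some node $(j,p)$ with $p\le(2i-1)h$;
- $Z_{j,i}$, the nodes $(j,p)$ with $p\le 2ih$;
- $Y_{j,i}$, the clusters of $R_t\setminus X$ for all $t$ located in segment $i$ of arm $j$, together with all their descendants.

For $y\subseteq[q]$, put $Y_j(y)=\bigcup_{i\in y}Y_{j,i}$.

A given factor is located in a given segment with probability at most $hr/\ell$. By Lemma 2(b) and (c), every cluster $c\notin X$ satisfies

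$$\Pr[c\in Y_{j,i}]\le O(\log D)\cdot \ell D^{-4}\cdot hr/\ell\le D^{-3}.\tag{2}$$

The set $Y_{j,i}$ depends only on the placement of segment $i$. Hence $\pi(j,1),Y_{j,1},\dots,Y_{j,q}$ are mutually independent.

Let $\mathcal A$ be the event that

- no node is placed in $X$;
- $\pi(j,1)\notin Y_j([q])$ for every $j$; and
- the sets $I_{j,q}$, $j\in\mathbb Z_D$, are pairwise disjoint.

The first condition fails with probability $O(D^{-4})$ by Lemma 2(a), and the second with probability $O(D^{-2})$ by (2). The nodes that define $I_{j,q}$ and $I_{j',q}$ are placed independently for $j\ne j'$. So the third fails with probability $O(sD^2r^2/\ell^2)$. Thus $\Pr[\mathcal A]=1-O(D^{-2})$.

### D. Test Sets

For an arm $j$, a set $Y$ of clusters and a set $Z$ of nodes, define the set of *forbidden* buses $\Sigma(j,Y,Z)$ site by site.

- At an anchor site of hub $j$ in a cluster of $Y$, or of a node in $Z$, forbid $w^+$.
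- At every other anchor site, forbid $w^-$.
- At every remaining site in a cluster of $Y$, forbid the leaf of side $j$ if there is one.

At most one bus per site is forbidden. A site $w$ with a forbidden bus is an anchor site or has $\sigma_w\in\{j-1,j\}$. Call such sites *marked*. For every set $J$ of sites,

$$\Pr[\text{all sites of }J\text{ are marked}\mid\pi]\le(3/D)^{|J|}.\tag{3}$$

In particular, $\Sigma(j,Y,Z)$ is $\sqrt D$-spread whenever $Y$ and $Z$ are determined by $\pi$.

Let $\Sigma_*$ be the forbidden set with $Y=\emptyset$ and $Z$ the whole skeleton. It does not depend on $j$.

**Lemma 3.** *Assume $\mathcal A$. Let $S$ lie in the support of some $\mu_{X_m}$ and be disjoint from $\Sigma$. Then*

*(a) $\kappa(S,T)=1$ if $\Sigma=\Sigma(j,Y_j(y),\emptyset)$ or $\Sigma=\Sigma(j,C,Z_{j,i})$;*

*(b) $\kappa(S,T)=2$ if $\Sigma=\Sigma(j,Y_j(y),Z_{j,i})$;*

*(c) $\kappa(S,T)=D$ if $\Sigma=\Sigma_*$.*

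*Proof.* Write $\Sigma=\Sigma(j,Y,Z)$. The set $S$ contains the anchors of hub $j$ exactly in the clusters outside $X_m\cup Y$. It contains those of every other hub exactly in the clusters outside $X_m$. Since $X_m$ and $Y$ are closed under descendants, the anchors of each hub in $S$ are connected in $T$ or absent.

No leaf of side $j$ in a cluster of $Y$ belongs to $S$. At anchor sites this holds because, when $Y\neq\emptyset$, only anchors of hub $j$ and arm $j$ are forbidden, and their companion leaves have side $j+1$. Hence every leaf in $S$ has its neighbor in $S$, and leaves do not affect $\kappa$.

Finally, $S$ contains the anchors of exactly the nodes outside $Z$. In the first case of (a), the whole skeleton is present and reaches every hub, because $\pi(j,1)\notin Y$. In the second case, hub $j$ is absent and the remaining skeleton connects the other hubs. In (b), hub $j$ is present and is cut off from the rest. In (c), the $D$ hubs are present and the skeleton is absent. $\square$

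To *sample from $\Sigma$* means to draw $S$ from $\mu_X$ conditioned on $S\cap\Sigma=\emptyset$. This fixes the chosen bus at some sites. By step 4, the fixed buses are uniform and independent given $\omega$. Therefore, for each forbidden set that we use,

$$\text{a sample from }\Sigma\text{ has law }\mu_X\text{ given }\omega.\tag{4}$$

For a set $I$ of factors define

$$\Phi_t(\Sigma)=\mathbb E_{S\sim\mu_X}[a_t(S)\mid S\cap\Sigma=\emptyset],\qquad W(I;\Sigma)=\sum_{t\in I}b_t(T)\,\Phi_t(\Sigma).$$

These are random variables determined by steps 1–4. On $\mathcal A$, by (1), the total weight $W([s];\Sigma)$ is $1$ in case (b) of Lemma 3 and $D-1$ in case (c).

We write $V\approx V'$ if $\mathbb E\big[|V-V'|\,\mathbf 1_{\mathcal A}\big]=O(D^{-2})$.

### E. Distribution of the Weight

We first show that forbidding side $j$ in $Y_{j,i}$ pushes the weight out of segment $i$, toward the tip.

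**Lemma 4.** *If $i\in y$, then $W\big(I_{j,i};\Sigma(j,Y_j(y),Z_{j,i})\big)\approx1$.*

*Proof.* Sample $S$ from $\Sigma(j,Y_j(y),Z_{j,i})$, and put

$$\Sigma_1=\Sigma(j,Y_j(y),\emptyset),\qquad\Sigma_2=\Sigma(j,C,Z_{j,i}).$$

By (3) and (4), Lemma 1(b) applies to $(S,\Sigma_1)$ and to $(S,\Sigma_2)$. Its conclusion holds for both pairs and all factors, except with probability $4sD^{-2h}\le4D^{-10}$. Assume this and $\mathcal A$.

Let $a_t(S)b_t(T)>0$. By Lemma 3(a) and (1), both $\Sigma_1$ and $\Sigma_2$ block $t$. So both $S\cap\Sigma_1$ and $S\cap\Sigma_2$ contain a bus in a cluster of $R_t$.

The set $S\cap\Sigma_1$ lies in the anchor sites of $Z_{j,i}$. Hence $t$ is located at a node of $Z_{j,i}$. The set $S\cap\Sigma_2$ lies in clusters outside $X\cup Y_j(y)$. Hence $R_t\not\subseteq X\cup Y_{j,i}$, so $t$ is not located in segment $i$. It follows that $t\in I_{j,i}$.

On $\mathcal A$ the terms of (1) sum to 1. The expected contribution of the factors outside $I_{j,i}$ is therefore at most $4D^{-10}$. $\square$

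Next we show that these factors hardly notice changes further along the skeleton. We use a form of Shearer's inequality [16]. Let $Q$ be a distribution on $\{0,1\}^V$ with relative entropy $\Lambda$ from the uniform distribution. Let $V'\subseteq V$ be a random set that contains each element with probability at most $\zeta$. Then the marginal of $Q$ on $V'$ has expected relative entropy at most $\zeta\Lambda$ from uniform.

To see this, order $V$ and apply the chain rule. Element $v$ contributes $\log 2$ minus its entropy given the earlier elements. Conditioning only on the earlier elements of $V'$ cannot increase this contribution.

**Lemma 5.** *Let $\Sigma=\Sigma(j,Y_j(y),Z_{j,i})$. Let $\Sigma'=\Sigma(j,Y_j(y),Z_{j,q})$, or let $y=\emptyset$ and $\Sigma'=\Sigma_*$. Then $W(I_{j,i};\Sigma)\approx W(I_{j,i};\Sigma')$.*

*Proof.* Let $V$ be the set of anchor sites of the nodes outside $Z_{j,i}$. Let $U_0$ consist of

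- the anchor sites of the hubs,
- all sites in all groups of the nodes of $Z_{j,i}$, and
- all sites $w$ with $\sigma_w\in\{j-1,j\}$.

Put $U=U_0\setminus V$. Both $\Sigma$ and $\Sigma'$ lie in the sites of $U\cup V$, and they agree on $U$. Sample $S$ from $\Sigma$ and $S'$ from $\Sigma'$ so that they agree on $U$.

Let $\Psi_t$ be the $\mu_X$-average of $a_t$ over the sets that agree with $S$ on $U\cup V$. Define $\Psi_t'$ likewise from $S'$. Let $\Psi_t^0$ be the average over the sets that agree with $S$ on $U$. Given steps 1–4, the expectations of $\Psi_t$ and $\Psi_t'$ are $\Phi_t(\Sigma)$ and $\Phi_t(\Sigma')$. On $\mathcal A$ we have $\sum_tb_t\Psi_t=1$ and $\sum_tb_t\Psi_t'\le D$.

Put $\tau=D^{-2h}$. Fix $t$, and condition on the placement of the nodes $(j,p)$ with $p\le(2i-1)h$. We claim that

$$\Pr\big[\,|\Psi_t-\Psi_t^0|>D^{-2}\Psi_t^0+\tau\,\big]=O(D^4\log D/\ell),\tag{5}$$

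and that the same holds for $\Psi_t'$.

By (4), the event in (5) concerns only $U$, $V$ and uniform random choices of buses at these sites. The sets $U_0$ and $V$ are independent. The pair $(U,V)$ has the law of $(U_0,V)$ conditioned on $U_0\cap V=\emptyset$. This condition has probability $(1-2/D)^{|V|}$, which is $\Omega(1)$ because $|V|$ is a fixed number of order $D$. At the cost of a constant factor, it therefore suffices to prove (5) with $U_0$ and $V\setminus U_0$ in place of $U$ and $V$.

Condition also on $U_0$ and on the buses chosen there. The nodes outside $Z_{j,i}$ are still placed uniformly, so each site belongs to $V$ with probability at most $1/\ell$. There are two cases.

If $\Psi_t^0<\tau^2$, the event implies $\Psi_t>\tau$. By Markov's inequality this has probability at most $\tau$.

Otherwise $a_t/\Psi_t^0$ is a probability density on the remaining sites outside $X$. It is bounded by $B/\tau^2$, so its relative entropy is $O(\log D)$. The ratio $x=\Psi_t/\Psi_t^0$ is its marginal density on $V\setminus U_0$, evaluated at a uniform point. Shearer's inequality gives

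$$\mathbb E[x\log x-x+1]=O(\log D/\ell).$$

The integrand is nonnegative, and it is at least $D^{-4}/4$ when $|x-1|>D^{-2}$. This proves (5). The proof for $\Psi'_t$ is identical.

The event $t\in I_{j,i}$ is determined by the placement on which we conditioned, and it has probability $O(r/\ell)$. So the probability that the event in (5) occurs for some $t\in I_{j,i}$, for $\Psi_t$ or for $\Psi_t'$, is

$$O\big(s\cdot(r/\ell)\cdot D^4\log D/\ell\big)=O(D^{-5}).$$

If it does not occur, every $t\in I_{j,i}$ satisfies $\Psi_t^0\le2\Psi_t+2\tau$ and $|\Psi_t-\Psi_t'|\le2D^{-2}\Psi_t^0+2\tau$. On $\mathcal A$ this gives

$$\Big|\sum_{t\in I_{j,i}}b_t(T)(\Psi_t-\Psi_t')\Big|\le4D^{-2}+O(s\tau)=O(D^{-2}).$$

If it does occur, the left side is at most $D$ on $\mathcal A$. Taking expectations proves the lemma. $\square$

For $y\subseteq[q]$ define

$$f_j(y)=W\big(I_{j,q};\Sigma(j,Y_j(y),Z_{j,q})\big).$$

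The last lemma says that $f_j$ is close to a polynomial of degree less than $q$ in the indicator vector of $y$.

**Lemma 6.** $\sum_{y\subseteq[q]}(-1)^{|y|}f_j(y)\approx0$.

*Proof.* The set $I_{j,q}$ does not depend on $y$, and $0\le b_t\le1$. So it suffices to bound $\sum_t\mathbb E|d_t|$, where

$$d_t=\sum_{y\subseteq[q]}(-1)^{|y|}\,\Phi_t\big(\Sigma(j,Y_j(y),Z_{j,q})\big).$$

At each site $w$ outside $X$, encode the chosen bus by a sign $z_w$, and encode the bus $w^+$ by a sign $o_w$. Expand $a_t=\sum_J\hat a_t(J)\prod_{w\in J}z_w$ on the support of $\mu_X$. Then $\sum_J\hat a_t(J)^2\le B^2$.

For the forbidden set indexed by $y$, put $e_w(y)=1$ if $w^-$ is forbidden, $e_w(y)=-1$ if $w^+$ is forbidden, and $e_w(y)=0$ otherwise. These numbers are determined by $\omega$, and

$$d_t=\sum_J\hat a_t(J)\,c_J\prod_{w\in J}o_w,\qquad c_J=\sum_{y\subseteq[q]}(-1)^{|y|}\prod_{w\in J}e_w(y).$$

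We have $|c_J|\le2^q$, and $c_J=0$ unless all sites of $J$ are marked. Moreover, $e_w(y)$ depends on $y$ only through whether the cluster of $w$ lies in $Y_j(y)$. If $Y_{j,i}$ contains no site of $J$, the terms for $y$ and $y\cup\{i\}$ therefore cancel, and again $c_J=0$.

By (2), (3) and the independence of the sets $Y_{j,i}$,

$$\Pr[c_J\ne0]\le(3/D)^{|J|}\,(|J|D^{-3})^q=O(D^{-3q}),$$

uniformly in $J$. The signs $o_w$ are uniform and independent of $\omega$, so Parseval's identity gives $\mathbb E\,d_t^2=O(B^2D^{-3q})$. Since $q=2h+4$,

$$\sum_t\mathbb E|d_t|=O(sBD^{-3q/2})=O(D^{-3}).\qquad\square$$

*Proof of Proposition 2.* Fix $j$, and let $y\neq\emptyset$. Choose $i\in y$. Since $I_{j,i}\subseteq I_{j,q}$, on $\mathcal A$ we have

$$W\big(I_{j,i};\Sigma(j,Y_j(y),Z_{j,q})\big)\le f_j(y)\le1.$$

By Lemmas 4 and 5, the left side is $\approx1$. Hence $f_j(y)\approx1$ for every nonempty $y$.

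Because $\sum_{y\ne\emptyset}(-1)^{|y|}=-1$, Lemma 6 now gives $f_j(\emptyset)\approx1$. Lemma 5 with $i=q$ and $y=\emptyset$ then gives $W(I_{j,q};\Sigma_*)\approx1$.

This holds for each of the $D$ arms. On $\mathcal A$ the sets $I_{j,q}$ are disjoint, and the total weight for $\Sigma_*$ is $D-1$. Summing over $j$ and taking expectations,

$$D\Pr[\mathcal A]-O(1/D)\le(D-1)\Pr[\mathcal A].$$

So $\Pr[\mathcal A]=O(1/D)$, which contradicts $\Pr[\mathcal A]=1-O(D^{-2})$. $\square$

### F. Expanders

*Proof of Theorem 1.* We use the following theorem of Chuzhoy and Nimavat [17, Theorem 1.1], obtained independently by Krivelevich and Nenadov. For fixed $\gamma$ and $\Delta$ there is a $c>0$ such that every $n$-vertex $\gamma$-expander of maximum degree at most $\Delta$ contains, as a minor, every graph with at most $cn/\log n$ vertices and edges in total.

Choose $h\ge6$ with $22/(h+6)<\varepsilon$, and put $D=\lfloor n^{1/(h+6)}\rfloor$. The network $H$ has $O(n/D)$ buses and lines, so it is a minor of $(N,E)$ for large $n$.

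Since $(N,E)$ is connected, we may assume that the branch sets partition $N$. Fix to 1 the lines of a spanning tree of each branch set. Keep one line for each line of $H$, and fix all other lines to 0. The resulting face is a copy of the spanning tree polytope of $H$. Adding equations does not increase size, so Proposition 2 gives size at least

$$D^{2h-10}=\Omega\big(n^{2-22/(h+6)}\big).$$

This exceeds $n^{2-\varepsilon}$ for large $n$.

For $P$, fix one generator to 1 and the others to 0, and add the equation $\sum_{(ij)\in E}u_{ij}=n-1$. The resulting face is a copy of the spanning tree polytope of $(N,E)$. $\square$

This last face consists of radial states. The bound therefore also holds when islands are required to be trees.

## VI. CONCLUSIONS

When all buses are energized, directing the flows of $F_2$ yields the convex hull at the same order of size. On bounded-degree expanders, no ideal linear formulation can be smaller by a polynomial factor. An ideal formulation that is polynomially smaller must therefore exploit structure beyond sparsity, such as planarity.

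The proof uses the fact that connected sets have slack exactly zero, and it gives no bound for approximate descriptions. It also leaves open whether the factor $n^{o(1)}$ can be removed.

## APPENDIX A: PROOF OF LEMMA 1

We use two published results.

*Sunflower lemma* [18]. Among more than $i!(v-1)^i$ sets of size $i$, there are $v$ whose pairwise intersections all equal one set, called the core.

*Spread lemma* ([19], in the form implied by [20, Theorem 1.1]). There is an absolute constant $K$ with the following property. Let $\Sigma$ be a $\lambda$-spread subset of a set of at most $B$ elements, and suppose $p=K\lambda^{-1}\log B\le1$. Then a set that contains each element independently with probability $p$ contains some possible value of $\Sigma$ with probability at least $1/2$.

Fix $t$, and put $k=8h$ and $\eta=D^{-2h}/(k+1)$. Call a set $J$ of at most $k$ buses at distinct sites *$m$-closed* if

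$$\Pr_{S\sim\mu_{X_{m'}}}[\,a_t(S)>0,\ S\cap J=\emptyset\,]\le\eta B^{-|J|}\qquad\text{for all }m'\le m.$$

Let $R_t^m$ consist of the clusters that meet an inclusion-minimal $m$-closed set.

**Part 1. There are few minimal sets at each stage.** Put $v=\lceil\log^2D\rceil$. Suppose that minimal $m$-closed sets $J_1,\dots,J_v$ form a sunflower with core $J_0$. The petals $J_i\setminus J_0$ are nonempty and disjoint.

Each petal shares a site with at most $k$ others, so at least $v/(k+1)$ petals lie on pairwise disjoint sets of sites. Under any $\mu_{X_{m'}}$, these petals are avoided independently, each with probability at least $2^{-k}$. If $S$ avoids $J_0$ and some petal, it avoids the corresponding $J_i$. Hence

$$\Pr[a_t(S)>0,\ S\cap J_0=\emptyset]\le(1-2^{-k})^{v/(k+1)}+v\eta B^{-|J_0|-1}\le\eta B^{-|J_0|}$$

for large $D$. Thus $J_0$ is $m$-closed, contrary to minimality. By the sunflower lemma, there are at most $r_0=(k+1)!\,v^k$ minimal $m$-closed sets.

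**Part 2. There are few minimal sets over all stages.** The family of $m$-closed sets shrinks as $m$ grows. Suppose that $J$ first becomes minimal closed at stage $m>0$. Then it strictly contains a minimal $(m-1)$-closed set $J_0$, and $J_0$ ceases to be closed at stage $m$. Call $J$ a child of $J_0$.

A set ceases to be closed at most once, so it has at most $r_0$ children. Children are strictly larger than their parents. Hence at most $r_0+r_0^2+\dots+r_0^{k+1}$ sets are ever minimal closed. This proves (a).

**Part 3. A blocking set almost always contains a closed set.** Let $\mathcal H$ be the family of values of $\Sigma$ that block $t$ and contain no $m$-closed set. Suppose that $\Pr[\Sigma\in\mathcal H]>D^{-2h}$, and let $\Sigma'$ be $\Sigma$ conditioned on $\mathcal H$.

Choose an inclusion-maximal $J$ with $\Pr[J\subseteq\Sigma']\ge D^{-|J|/4}$. Since $\Pr[J\subseteq\Sigma']\le D^{2h-|J|/2}$, we have $|J|\le k$. By maximality, $\Sigma'\setminus J$ is $D^{1/4}$-spread when conditioned on $J\subseteq\Sigma'$. Let $\mathcal L$ be its family of possible values.

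Apply the spread lemma to $\lfloor1/(2p)\rfloor$ independent samples and take their union. It follows that a set containing each bus independently with probability $1/2$ contains a member of $\mathcal L$, except with probability $\theta=\exp(-\Omega(D^{1/4}/\log D))$.

The same is true of a set with exactly one uniformly chosen bus per site. To see this, change the distribution one site at a time. No member of $\mathcal L$ uses both buses of a site. So, given the other sites, success is certain, is impossible, requires one specified bus, or requires either bus. The change does not lower the probability in any of these cases.

The complement of a sample from $\mu_{X_{m'}}$ can be coupled to contain such a set. So, except with probability $\theta$, the sample $S$ avoids a member of $\mathcal L$. If $S$ also avoids $J$, it avoids a member of $\mathcal H$, and then $a_t(S)=0$. Since $\theta\le\eta B^{-k}$ for large $D$, the set $J$ is $m$-closed. But $J$ lies in a member of $\mathcal H$, a contradiction. Thus $\Pr[\Sigma\in\mathcal H]\le D^{-2h}$.

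**Part 4. Conclusion.** For $S\sim\mu_{X_m}$, the probability that $a_t(S)>0$ and $S$ avoids some $m$-closed set is at most

$$\sum_{i=0}^kB^i\cdot\eta B^{-i}=D^{-2h}.$$

Exclude this event and the event $\Sigma\in\mathcal H$. If $\Sigma$ blocks $t$, it then contains a minimal $m$-closed set. If also $a_t(S)>0$, then $S$ meets that set. This proves (b). $\square$
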